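\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemi}{Lemma}
\newtheorem{cori}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Gk}{\mathcal G}
\newcommand{\Kk}{\mathcal K}
\newcommand{\Alin}{\mathcal A}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\ve}{\mathbf e}
\newcommand{\vv}{\mathbf v}
\newcommand{\vX}{\mathbf X}
\newcommand{\vH}{\mathbf H}
\newcommand{\vZ}{\mathbf Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Approximate Common Factors without a Singular Value Gap and the Stability of Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
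\maketitle

\begin{abstract}
Blind deconvolution from additional autocorrelations is governed by the Sylvester matrix of the two signals, whose
nullity is the degree of their common factor. We prove a robust form of this rank formula which needs neither separated
zeros nor a gap in the singular values. If two complex polynomials of degree at most $n$, normalized on the unit circle,
have $k\le n$ Sylvester singular values below $\eps$, then they are within $K\eps^{1/3}$ of a pair with an exact common
factor of degree $k$, zeros at infinity included. The exponent is independent of $n$ and $k$ and cannot be raised above
$1/2$. The factor $K$ is polynomial in $n$ and in the dynamic range of the joint spectrum, and at most exponential in $n$
for every pair. The same construction fits a pair of signals to any correlation data which are relatively close to rank
one at every frequency, without a coprimality assumption. For normalized coprime signals we bound the stability constant
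of the semidefinite program by the distance to a common zero alone, independently of the length. For signals of bounded
spectral peak-to-average ratio, a lower bound on this distance is also necessary for uniform stability.
\end{abstract}

\section{Introduction}

Many blind problems in communication and imaging ask for the common factor of two noisy polynomials. When one source is
observed through two finite impulse response channels, the source is the common factor of the two outputs
\cite{XLTK95}. When two signals are observed through their cross-correlation and both autocorrelations, as in vectorial
phase retrieval \cite{RDN13}, all nontrivial ambiguities come from a common factor \cite{UFCB24}. In its absence a
semidefinite program (SDP) recovers the signals up to a global phase \cite{JH19,WJPH17}. Walk and Hassibi \cite{WH17}
studied this SDP under additive noise for real signals of lengths $N_1$ and $N_2$. They reduced its stability to small
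singular values of Sylvester matrices and bounded these by the separation of the zeros, raised to the power $N_1N_2$.
Such a bound is exponential in the length at best, and it is void when zeros coincide.

This leaves a basic question. What do small singular values of the Sylvester matrix say about the two polynomials? A
nearby pair with a common factor of degree $k$ forces $k$ small singular values. For this reason the numerical nullity has
been used since Corless, Gianni, Trager and Watt \cite{CGTW95} to estimate the degree of an approximate greatest common
divisor. The converse is the difficult direction, because the nearest matrix of lower rank is not a Sylvester matrix.
Emiris, Galligo and Lombardi \cite{EGL97} showed that the singular values do not determine this degree, and they certified
it under a gap condition on singular values of subresultant matrices. Karmarkar and Lakshman \cite{KL98} find the
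nearest pair in time exponential in $k$. Other approaches use inputs of arbitrarily high precision \cite{Sch85}, or
root matching and Pad\'e approximation \cite{Pan01}. For $k=1$, Beckermann and Labahn \cite{BL98} bounded the distance to
a common zero from below, and Fricain, Hartmann, Ross and Timotin \cite{FHRT22,FHRT23} bounded the solutions of
B\'ezout's identity with constants depending on the degrees. To our knowledge, no converse was known for general $k$
which holds without a gap and has an exponent independent of $n$ and $k$.

In this work we prove such a converse with exponent $1/3$ (Theorem~\ref{thm:gcd} and Corollary~\ref{cor:gcd}). The main
step is Lemma~\ref{lem:split}. It approximates an analytic $2\times2$ matrix of small determinant by an analytic matrix of
rank one, by dividing the zeros of one entry between the two factors through a local search. The lemma also yields a
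deconvolution method from additional autocorrelations which has a small residual whether or not the signals are coprime
(Theorem~\ref{thm:fit}). Finally, for $k=1$ the corona theorem removes all dependence on the degree. This gives a
dimension-free stability bound for the SDP over the complex numbers, and a converse (Theorem~\ref{thm:sdp}).

Several ingredients are known. We use the theorem of Adamjan, Arov and Krein \cite{AAK71} and Carleson's corona theorem
\cite{Car62}. The local search is the usual one for a maximum cut, and the division of a Blaschke product into two
factors which are both small goes back to Hoffman \cite{Hof67}. Controlling a random perturbation by an area integral is
familiar from eigenvalue regularization \cite{BKMS21}. Pairs of corona problems were used for Wiener--Hopf factorization
in \cite{BKST98}; see also \cite{HSR26} for resultants in the Hardy space. The dual certificate in
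Section~\ref{sec:sdp} is that of \cite{JH19,WJPH17}, used as in \cite{DH14,WH17}.

\subsection{Notation}

We write $\D$ for the open unit disc and $\T$ for the unit circle. By $|\cdot|$ we denote the Euclidean norm of a vector
or the Frobenius norm of a matrix. The norms $\Norm{\cdot}_r$ of functions are taken on $\T$ with the uniform probability
measure. The letters $C$ and $c$ denote positive absolute constants which may change from line to line.

The space of complex polynomials of degree at most $j$ is $\Pol_j$. The reciprocal of $r\in\Pol_j$ is
$r^\#(z)=z^j\overline{r(1/\bar z)}$, where $j$ is the exact degree if $r$ is monic. For two column vectors we put
$(p,q)^T\wedge(y_1,y_2)^T=py_2-qy_1$.

The projections of $L^2(\T)$ onto the Hardy space $H^2$ and its complement $H^2_-$ are $\Pi_+$ and $\Pi_-$. For
$F\in L^\infty$ the Hankel operator $\Gamma_F\colon H^2\to H^2_-$ is $\Gamma_FG=\Pi_-(FG)$. Its norm is at most
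$\Norm{F}_\infty$ and it depends only on $\Pi_-F$. The facts we need about it are collected in Appendix~\ref{app:hankel}.

\section{Blind Deconvolution and Common Factors}

Let $n\ge1$ and $\vx=[\vx_1,\vx_2]$ with $\vx_1,\vx_2\in\C^{n+1}$. Signals of different length are padded with zeros. We
identify $\vx$ with the pair
\[
  P=(p,q)^T\in\Pol_n^2,\qquad p(z)=\sum_{j=0}^n x_{1,j}z^j,\qquad q(z)=\sum_{j=0}^n x_{2,j}z^j,
\]
so that $|\vx|=\Norm{P}_2$. The \emph{joint spectrum} and its minimum are
\[
  w(z)=|P(z)|\quad(z\in\T),\qquad \beta=\min_\T w .
\]
The four auto- and cross-correlations are the Fourier coefficients of the matrix function $PP^*$ on $\T$. They depend
linearly on $\vx\vx^*$, and we write $\Alin(\vx\vx^*)=PP^*$. Thus $\Alin(\vx\vy^*)=PY^*$ if $Y$ is the pair of $\vy$, and
$\Norm{\Alin(\vX)}_2$ is the Euclidean norm of the measurement vector in \cite{WH17}.

For $1\le k\le n$ the pairs with a \emph{common factor of degree $k$} are
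\[
  \Gk_k=\{GQ_0:\ G\in\Pol_k,\ Q_0\in\Pol_{n-k}^2\}.
\]
In the time domain, both signals are convolutions with the same vector of length $k+1$. Common zeros at infinity are
counted, and $\Gk_{k+1}\subset\Gk_k$. Up to the order and sign of its columns, the $2n\times2n$ Sylvester matrix is the
map $Y\mapsto P\wedge Y$ from $\Pol_{n-1}^2$ to $\Pol_{2n-1}$. We want to compare its $k$th smallest singular value with
the distance to $\Gk_k$,
\begin{align}
  \sigma_k=\min_{\dim\mathcal Y=k}\ \max_{0\ne Y\in\mathcal Y}\frac{\Norm{P\wedge Y}_2}{\Norm{Y}_2},\qquad
  d_k=\inf_{Q\in\Gk_k}\Norm{P-Q}_\infty ,\label{eq:plain}
\end{align}
where $\mathcal Y$ runs through the subspaces of $\Pol_{n-1}^2$. If $\beta>0$ we also consider the \emph{prewhitened}
singular values and the \emph{relative} distance,
\begin{align}
  s_k=\min_{\dim\mathcal Y=k}\ \max_{0\ne Y\in\mathcal Y}\frac{\Norm{(P\wedge Y)/w^2}_2}{\Norm{Y/w}_2},\qquad
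  \rho_k=\inf_{Q\in\Gk_k}\Norm{(P-Q)/w}_\infty .\label{eq:white}
\end{align}
The $s_k$ are the singular values of the Sylvester matrix with respect to two Toeplitz inner products. These are
determined by the sum of the two autocorrelations.

\begin{thm}[Approximate Common Factors]\label{thm:gcd}
  Let $P\in\Pol_n^2$ have no zero on $\T$. Then for every $1\le k\le n$
  \[
    s_k\ \le\ \rho_k\ \le\ Cn^4s_k^{1/3}.
  \]
\end{thm}

\begin{cori}\label{cor:gcd}
  Let $P\in\Pol_n^2$ with $\Norm{P}_\infty=1$. Then for every $1\le k\le n$
  \[
    \sigma_k\le d_k\le C^n\sigma_k^{1/3},\qquad\text{and}\qquad d_k\le Cn^4\beta^{-2/3}\sigma_k^{1/3}\quad\text{if }\beta>0 .
  \]
\end{cori}

\begin{remark}
  Nothing is assumed about $\sigma_{k+1}$ or about the positions and multiplicities of the zeros. The upper bounds
  also hold for the Euclidean distance of the coefficients, since $\Norm{\cdot}_2\le\Norm{\cdot}_\infty$. The
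  perturbation may be complex even if $P$ is real. Appendix~\ref{app:examples} shows that no exponent above $1/2$ is valid
  for all $n$, and that an exponential factor cannot be avoided in a bound for $d_k$ which ignores $\beta$.
\end{remark}

\section{Splitting the Zeros}

Suppose that $B$ is a finite Blaschke product and that $B\phi$, $B\psi$ and $B\phi\psi$ are analytic in $\D$. Then the
poles of $\phi$ and the poles of $\psi$ occupy disjoint parts of the zero multiset of $B$. The next lemma shows that this
remains true after a small perturbation if $B\phi\psi$ is only nearly analytic.

\begin{lemi}[Splitting]\label{lem:split}
  There is an absolute constant $C_0\ge1$ with the following property. Let $a$ be a monic polynomial of degree $m\le n$
  with all zeros in $\D$, and let $B=a/a^\#$. Let $\phi,\psi$ be rational functions with
  \[
    \Norm{\phi}_\infty,\Norm{\psi}_\infty\le1,\qquad B\phi,\,B\psi\in H^\infty,\qquad \Norm{\Pi_-(B\phi\psi)}_\infty\le\eps .
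  \]
  Assume $\eps>0$ and $\eta:=C_0n\eps^{1/4}\le1/(8n)$. Then there are monic polynomials $a_1,a_2$ with zeros in $\D$ and
  $\deg a_1+\deg a_2=m$, and functions $\tilde\phi=r_1/a_1$ and $\tilde\psi=r_2/a_2$ with $\deg r_i<\deg a_i$, such that
  \begin{gather}
    \Norm{a_1a_2/a-1}_\infty\le8n\eta,\label{eq:sp1}\\
    \|\Gamma_\phi-\Gamma_{\tilde\phi}\|\le4\eta,\qquad\|\Gamma_\psi-\Gamma_{\tilde\psi}\|\le4\eta,\label{eq:sp2}\\
    \|\Pi_-\phi-\tilde\phi\|_\infty\le16n\eta,\qquad\|\Pi_-\psi-\tilde\psi\|_\infty\le16n\eta.\label{eq:sp3}
  \end{gather}
\end{lemi}

\begin{proof}
For $m=0$ take $a_1=a_2=1$ and $\tilde\phi=\tilde\psi=0$. So let $m\ge1$.

\emph{Step 1: A random shear.} Draw $\lambda,\mu,\nu$ independently and uniformly from the complex discs around $0$ of
radii $1/8$, $1/8$ and $\eps$. Put $u=\Pi_+(B\phi\psi)+\nu$ and
\begin{align}
  M_0=\begin{pmatrix}B&B\phi\\B\psi&u\end{pmatrix},\qquad
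  \begin{pmatrix}f&g\\h&u\end{pmatrix}=\begin{pmatrix}1&\lambda\\0&1\end{pmatrix}M_0\begin{pmatrix}1&0\\\mu&1\end{pmatrix}.
  \label{eq:shear}
\end{align}
Explicitly, $g=B\phi+\lambda u$, $h=B\psi+\mu u$ and $f=B+\lambda B\psi+\mu B\phi+\lambda\mu u$. All entries are rational
and analytic on $\overline\D$. Since $fu-gh=B(u-B\phi\psi)$, the maximum principle gives
\begin{align}
  |fu-gh|\le2\eps,\qquad|u|\le2,\qquad|g|,|h|\le\tfrac54,\qquad|f-B|<\tfrac13\qquad\text{on }\overline\D.\label{eq:basic}
\end{align}
By Rouch\'e's theorem $f$ has exactly $m$ zeros $\zeta_1,\dots,\zeta_m$ in $\D$, and they lie in
$\Omega=\{z\in\D:|B(z)|<1/3\}$. They are almost surely simple, because a change of $\nu$ adds a constant to $f$.

Hardy's inequality $\int_\D v^2(1-|z|)^{-2}dA\le4\int_\D|\nabla v|^2dA$, applied to $v=1-|B|$, gives
\begin{align}
  \int_\Omega\frac{dA}{(1-|z|^2)^2}\le9\int_\D|B'|^2dA=9\pi m .\label{eq:area}
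\end{align}
Let $t$ be one of the three random parameters, let $r$ be the radius of its disc, and fix the other two. Then
$f=F_0+tF_1$, where $F_1$ equals $h$, $g$ or $\lambda\mu$ for $t=\lambda,\mu,\nu$, respectively. A zero $\zeta_i$ with
$F_1(\zeta_i)\ne0$ solves $\Lambda(\zeta_i)=t$ for $\Lambda=-F_0/F_1$, and $\Lambda'(\zeta_i)=-f'(\zeta_i)/F_1(\zeta_i)$.
The change of variables $t=\Lambda(z)$ has Jacobian $|\Lambda'|^2$, so \eqref{eq:area} implies
\begin{align}
  \mathbb E_t\sum_{i=1}^m\frac{|F_1(\zeta_i)|^2}{|f'(\zeta_i)|^2(1-|\zeta_i|^2)^2}
  \le\frac1{\pi r^2}\int_\Omega\frac{dA}{(1-|z|^2)^2}\le\frac{9m}{r^2}.\label{eq:expect}
\end{align}
Write $f=o\prod_ib_i$ with $b_i(z)=(z-\zeta_i)/(1-\bar\zeta_iz)$. The function $o$ has no zero in $\overline\D$, and so
$2/3\le|o|\le4/3$ there. Define
\[
  \varrho_{ij}=|b_j(\zeta_i)|=\varrho_{ji},\qquad\tau_i=\prod_{j\ne i}\varrho_{ij},\qquad
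  g_i=|g(\zeta_i)|+\eps,\qquad h_i=|h(\zeta_i)|+\eps .
\]
Then $|f'(\zeta_i)|(1-|\zeta_i|^2)=|o(\zeta_i)|\tau_i$. By the three cases of \eqref{eq:expect} and Markov's inequality,
with probability at least $1/2$ we have $|\lambda\mu|\ge c$ and
\begin{align}
  \sum_{i=1}^m\frac{g_i^2+h_i^2}{\tau_i^2}\le Cm .\label{eq:trans}
\end{align}
Fix such an outcome. Since $f(\zeta_i)=0$, \eqref{eq:basic} gives $g_ih_i\le C\eps$. Together with \eqref{eq:trans},
\begin{align}
  \sum_{i=1}^m\Big(\frac{g_ih_i}{\tau_i}\Big)^2\le C\eps\sum_{i=1}^m\frac{g_ih_i}{\tau_i^2}\le C\eps m .\label{eq:prod}
\end{align}

\emph{Step 2: A locally optimal partition.} For a partition $\{1,\dots,m\}=I\cup J$ define
\[
  \mathcal E(I,J)=\frac{\prod_{i\in I}g_i\ \prod_{i\in J}h_i}{\prod_{\{i,j\}\subset I}\varrho_{ij}\ \prod_{\{i,j\}\subset J}\varrho_{ij}},
  \qquad
  \alpha_i=\frac{g_i}{\prod_{j\in I\setminus\{i\}}\varrho_{ij}},\qquad
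  \alpha_i'=\frac{h_i}{\prod_{j\in J\setminus\{i\}}\varrho_{ij}},
\]
where the products in the denominator of $\mathcal E$ run over two-element subsets. For every partition we have
$\alpha_i\alpha_i'=g_ih_i/\tau_i$. Moving $i$ from $I$ to $J$ multiplies $\mathcal E$ by $\alpha_i'/\alpha_i$, and the
opposite move multiplies it by $\alpha_i/\alpha_i'$.

Start from any partition and make single moves as long as one of them at least halves $\mathcal E$. By \eqref{eq:trans}
we have $\tau_i\ge c\eps/\sqrt m$, hence $\eps^m\le\mathcal E\le(Cm/\eps)^m$. The search therefore stops after
$O(m\log(m/\eps))$ moves. At the end $\alpha_i\le2\alpha_i'$ for $i\in I$ and $\alpha_i'\le2\alpha_i$ for $i\in J$. Let
$t_i=\alpha_i$ for $i\in I$ and $t_i=\alpha_i'$ for $i\in J$. Then $t_i^2\le2g_ih_i/\tau_i$, and H\"older's inequality and
\eqref{eq:prod} give
\begin{align}
  \sum_{i=1}^mt_i\le m^{3/4}\Big(\sum_{i=1}^mt_i^4\Big)^{1/4}\le Cm\eps^{1/4}.\label{eq:sumt}
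\end{align}

\emph{Step 3: A matrix of rank one.} Put $B_I=\prod_{i\in I}b_i$ and $B_J=\prod_{i\in J}b_i$. The residue of $g/B_I$ at
$\zeta_i$, $i\in I$, has modulus at most $t_i(1-|\zeta_i|^2)$. The principal part at $\zeta_i$ is therefore bounded by
$2t_i$ on $\T$. The same holds for $h/B_J$ and $i\in J$. Hence
\[
  g=B_I(\tilde g+e_1),\qquad h=B_J(\tilde h+e_2),\qquad\Norm{e_1}_\infty+\Norm{e_2}_\infty\le Cm\eps^{1/4}\le1,
\]
where $\tilde g,\tilde h$ are rational and analytic on $\overline\D$, and the last inequality holds for large $C_0$. On
$\T$ we have $u=(\tilde g+e_1)(\tilde h+e_2)/o+(fu-gh)/f$. With \eqref{eq:basic} this shows
\[
  \Norm{\begin{pmatrix}f&g\\h&u\end{pmatrix}-\begin{pmatrix}B_I\\\tilde h/o\end{pmatrix}
  \begin{pmatrix}oB_J&\tilde g\end{pmatrix}}_\infty\le Cm\eps^{1/4}.
\]
Now undo the two constant shears in \eqref{eq:shear}. For large $C_0$ we obtain rational functions
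$\xi_1,\xi_2,\chi_1,\chi_2$, analytic on $\overline\D$, such that on $\T$
\begin{align}
  |\xi_1\chi_1-B|\le\eta,\qquad|\xi_1\chi_2-B\phi|\le\eta,\qquad|\xi_2\chi_1-B\psi|\le\eta .\label{eq:rankone}
\end{align}

\emph{Step 4: Return to polynomials.} Let $a_1$ and $a_2$ be the monic polynomials whose zeros are the zeros in $\D$ of
$\chi_1$ and $\xi_1$, respectively. By Rouch\'e's theorem their degrees add up to $m$. Put
$\tilde\phi=\Pi_-(\chi_2/\chi_1)$ and $\tilde\psi=\Pi_-(\xi_2/\xi_1)$. These are sums of principal parts and have the
stated form. By \eqref{eq:rankone}, both $|\chi_2/\chi_1-\phi|$ and $|\xi_2/\xi_1-\psi|$ are at most
$2\eta/(1-\eta)\le4\eta$ on $\T$. This gives \eqref{eq:sp2}. Both differences have at most $2m$ poles in $\D$, so
\eqref{eq:sp3} follows from \eqref{eq:riesz}.

Finally let $e=\xi_1\chi_1/B-1$. It has at most $m$ poles in $\D$, and $\Norm{e}_\infty\le\eta$. The function $1+e$ is the
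product of $a_1a_2/a$ and a function which is analytic and zero-free on $\overline\D$. The logarithm of $a_1a_2/a$ is
analytic outside $\D$ and vanishes at infinity, so it equals $\Pi_-\log(1+e)$. Applying \eqref{eq:riesz} to each power
$e^j$ gives
\[
  \Norm{\log(a_1a_2/a)}_\infty\le\sum_{j\ge1}\frac{2jm\,\eta^j}{j}\le4n\eta\le\frac12,
\]
and \eqref{eq:sp1} follows.
\end{proof}

\section{Stability without Zero Separation}

From now on $L=20n$. A constant unitary matrix can make the first component of $P$ at least $w/L$ in modulus on the
whole circle. This is Lemma~\ref{lem:rot} in Appendix~\ref{app:rot}.

\subsection{From Sylvester to Hankel Singular Values}

Let $p\in\Pol_n$ have no zero on $\T$. Let $a$ and $a'$ be the monic polynomials whose zeros are the zeros in $\D$ of $p$
and $p^\#$. Their degrees are $m$ and $n-m$ for some $m$, and $p=c_0\,a\,a'^\#$ with a constant $c_0\ne0$. Put $B=a/a^\#$
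and $B'=a'/a'^\#$. For $\phi=q/(Lp)$ we have $\bar\phi=q^\#/(Lp^\#)$ on $\T$, and hence $B\phi,B'\bar\phi\in H^\infty$.

\begin{lemi}\label{lem:hankel}
  Assume $|p|\ge w/L>0$ on $\T$ and $s_k\le s\le1/(2L^2)$. Then there are integers $k_+,k_-\ge0$ with $k_++k_-\ge k$ such
  that $\Gamma_\phi$ has at most $m-k_+$ and $\Gamma_{\bar\phi}$ has at most $n-m-k_-$ singular values larger than $2Ls$.
\end{lemi}

\begin{proof}
The $n$-dimensional space $\Kk=\Pol_{n-1}/p$ is the orthogonal sum of $\Kk_-=\Pol_{m-1}/a\subset H^2_-$ and
$\Kk_+=\Pol_{n-m-1}/a'^\#\subset H^2$. It is orthogonal to $\bar BH^2_-$ and to $B'H^2$, which are also orthogonal to each
other. The antiunitary map $\mathcal JF=\bar z\bar F$ exchanges $H^2$ and $H^2_-$. For $F=F_-+F_+\in\Kk$ we get
\begin{align}
  \dist(\phi F,\Kk)^2&\ge\Norm{\Pi_-(B\phi F)}_2^2+\Norm{\Pi_-(B'\bar\phi\,\mathcal JF)}_2^2\notag\\
  &=\Norm{\Gamma_\phi(BF_-)}_2^2+\Norm{\Gamma_{\bar\phi}(B'\mathcal JF_+)}_2^2 .\label{eq:form}
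\end{align}
Here $B\Kk_-=H^2\ominus BH^2$ and $B'\mathcal J\Kk_+=H^2\ominus B'H^2$. The two Hankel operators vanish on $BH^2$ and
$B'H^2$, respectively. So the right side of \eqref{eq:form} is a Hermitian form on $\Kk$, whose eigenvalues are the
squares of the $m$ largest singular values of $\Gamma_\phi$ and the $n-m$ largest of $\Gamma_{\bar\phi}$. All further
singular values are zero.

Let $\mathcal Y$ attain $s_k$. For $Y=(y_1,y_2)^T\in\mathcal Y$ put $F=y_1/p$ and
$\Delta=y_2/p-L\phi F=(P\wedge Y)/p^2$. Since $Y=FP+(0,p\Delta)^T$, we have
\[
  \Norm{\Delta}_2\le L^2s\Norm{Y/w}_2\le L^2s\,(\Norm{F}_2+\Norm{\Delta}_2).
\]
Thus $\Norm{\Delta}_2\le2L^2s\Norm{F}_2$. In particular $Y\mapsto F$ is injective. As $y_2/p\in\Kk$, we obtain
$\dist(\phi F,\Kk)\le2Ls\Norm{F}_2$ on a $k$-dimensional subspace of $\Kk$. By the min-max principle at least $k$ of the
$n$ singular values above are at most $2Ls$. Let $k_+$ and $k_-$ count those belonging to $\Gamma_\phi$ and
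$\Gamma_{\bar\phi}$.
\end{proof}

\subsection{Construction of the Common Factor}

\begin{proof}[Proof of Theorem~\ref{thm:gcd}]
Let $Q=GQ_0\in\Gk_k$, where we may take $Q_0\ne0$. On the $k$-dimensional space $\Pol_{k-1}Q_0$ we have
$|P\wedge Y|=|(P-Q)\wedge Y|\le|P-Q||Y|$. This proves $s_k\le\rho_k$, and also $\sigma_k\le d_k$.

For the upper bound fix any $s>s_k$ and define $R>0$ by
\begin{align}
  \eta:=C_0n(4nLsR)^{1/4}=R/8,\qquad\text{that is,}\qquad R=C_1n^2s^{1/3},\quad C_1^3=80(8C_0)^4 .\label{eq:R}
\end{align}
If $R>1/n$, then $\rho_k\le1\le C_1n^3s^{1/3}$ by the choice $Q=0$. So assume $R\le1/n$, which implies $s\le1/(2L^2)$ and
$\eta\le1/(8n)$. The quantities $w,s_k,\rho_k$ do not change if $P$ is multiplied by a matrix in $SU(2)$. By
Lemma~\ref{lem:rot} for $\Phi=PP^*$ we may assume $|p|\ge w/L$. Then $\Norm{\phi}_\infty\le1$ and Lemma~\ref{lem:hankel}
applies.

By the theorem of Adamjan, Arov and Krein there is a Blaschke product $V$ of degree $d\le m-k_+$ with
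$\Norm{\Gamma_{V\phi}}\le2Ls$. Put
\[
  \psi=R\,V/B .
\]
Then $B\phi\psi=RV\phi$ has at most $n$ poles in $\D$, and \eqref{eq:riesz} gives
$\Norm{\Pi_-(B\phi\psi)}_\infty\le4nLsR$. So Lemma~\ref{lem:split} applies with the $\eta$ of \eqref{eq:R}. Let
$a_1,a_2,\tilde\phi,\tilde\psi$ be its output.

We claim that $\deg a_2\ge k_+$. Up to a unimodular constant, $V=v/v^\#$ with $v$ monic of degree $d$. For $r\in\Pol_{m-d-1}$
the function $F=v^\#r/a^\#$ lies in $H^2$, and $VF/B$ is a constant multiple of $vr/a\in H^2_-$. Hence
$\Norm{\Gamma_\psi F}_2=R\Norm{F}_2$ on a space of dimension $m-d\ge k_+$. By \eqref{eq:sp2} and $4\eta=R/2$, the operator
$\Gamma_{\tilde\psi}$ is injective on this space. Its rank is at most $\deg a_2$, which proves the claim. Therefore
$\deg a_1\le m-k_+$.

The same argument for $a'$ and $\bar\phi$ gives $a_1',a_2'$ and $\tilde\phi'=r_1'/a_1'$, with
$\deg a_1'\le n-m-k_-$. Let $\phi_0$ be the mean of $\phi$ on $\T$, so that
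$\phi=\Pi_-\phi+\phi_0+\overline{\Pi_-\bar\phi}$. Define on $\T$
\[
  \theta=\tilde\phi+\phi_0+\overline{\tilde\phi'},\qquad G=a_2\,a_2'^\#,\qquad
  Q_0=c_0\,a_1a_1'^\#\begin{pmatrix}1\\L\theta\end{pmatrix}.
\]
We have $\overline{\tilde\phi'}=r_1'^\#/a_1'^\#$, with both reciprocals taken in degree $\deg a_1'$. So $Q_0$ is a pair of
polynomials of degree at most $j=\deg a_1+\deg a_1'\le n-k$, and $G\in\Pol_{n-j}$. Hence $Q=GQ_0\in\Gk_k$. Its first
component $\tilde p$ satisfies $|\tilde p/p-1|\le24n\eta\le3$ by \eqref{eq:sp1}, and $|\theta-\phi|\le32n\eta$ by
\eqref{eq:sp3}. Consequently
\[
  |Q-P|=\left|\Big(\frac{\tilde p}p-1\Big)P+\begin{pmatrix}0\\L\tilde p\,(\theta-\phi)\end{pmatrix}\right|
  \le CLn\eta\,w\le Cn^4s^{1/3}w\qquad\text{on }\T .
\]
Letting $s$ decrease to $s_k$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gcd}]
We have already seen that $\sigma_k\le d_k$. Whenever $0<\beta\le w\le1$, the definitions give $s_k\le\beta^{-2}\sigma_k$
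and $d_k\le\rho_k$. Theorem~\ref{thm:gcd} then gives the bound involving $\beta$.

For general $P$ we move to another circle. Say $\Norm{p}_\infty\ge1/\sqrt2$. Write $p=c_1\prod_j\ell_j$, where
$\ell_j=z-\zeta_j$ for zeros with $|\zeta_j|\le2$ and $\ell_j=1-z/\zeta_j$ for the others. Then $|c_1|\ge3^{-n}/\sqrt2$. On
$|z|=r\le1$, a factor of the first kind has modulus at least $|r-|\zeta_j||$, and one of the second kind at least $1/2$.
By Chebyshev's theorem a monic polynomial of degree $l$ reaches modulus $8^{-l}$ somewhere on $[1/2,1]$. So for some
$r\in[1/2,1]$ the pair $P_r(z)=P(rz)$ satisfies $24^{-n}/\sqrt2\le|P_r|\le1$ on $\T$. Dilation preserves $\Gk_k$ and
changes the norms of polynomials in $\Pol_n$ by a factor between $2^{-n}$ and $1$. Hence $\sigma_k(P_r)\le2^n\sigma_k(P)$
and $d_k(P)\le2^nd_k(P_r)$. It remains to apply the first bound to $P_r$.
\end{proof}

\begin{remark}
  The proof is an algorithm. It makes a constant number of random choices, which all succeed with probability at least
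  $c$. It then needs a constant number of root computations and singular value decompositions of size $O(n)$; see
  \cite{Glo84} for the computation of $V$. If these are treated as exact, the remaining work is polynomial in $n$ and
  $\log(1/s)$. We do not analyze rounding errors. For the two-channel problem of \cite{XLTK95}, let $P$ be the observed
  pair of outputs and let the noise be at most $\eps w$ at every frequency. The algorithm then returns a source and two
  channels of the prescribed lengths with residual at most $Cn^4\eps^{1/3}w$, even if the true channels are not coprime.
\end{remark}

\subsection{Deconvolution from Additional Autocorrelations}

If $p$ and $q$ share a zero off $\T$, reflecting it in the circle leaves $PP^*$ unchanged. Without coprimality one can
therefore only ask for some pair which explains the data. The SDP need not provide one, since its solution can have higher
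rank. Lemma~\ref{lem:split} does provide one, and it shows that a small determinant is enough for the data to be nearly
consistent.

\begin{thm}[Fitting without Coprimality]\label{thm:fit}
  Let $\Phi$ be a Hermitian $2\times2$ trigonometric polynomial of degree at most $n$. Assume $\tr\Phi>0$ and
  $|\det\Phi|\le\eps(\tr\Phi)^2$ on $\T$, where $0<\eps\le1$. Then there is a pair $\hat P\in\Pol_n^2$ with
  \[
    |\Phi-\hat P\hat P^*|\le Cn^4\eps^{1/4}\tr\Phi\qquad\text{on }\T .
  \]
\end{thm}

\begin{proof}
Since $|\Phi|\le\sqrt3\tr\Phi$, the choice $\hat P=0$ works unless $n^4\eps^{1/4}$ is below a small absolute constant. We
assume this from now on; in particular $\eps L^4\le1$. By Lemma~\ref{lem:rot} we may assume $\Phi_{11}\ge\tr\Phi/L^2$. The
Fej\'er--Riesz theorem gives $\Phi_{11}=c_0^2|a|^2$, where $c_0>0$ and $a$ is monic of degree $n$ with zeros in $\D$. Put
\[
  B=a/a^\#,\qquad\phi=\frac{\Phi_{21}}{L\Phi_{11}},\qquad\psi=\bar\phi=\frac{\Phi_{12}}{L\Phi_{11}} .
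\]
Because $z^n\Phi_{11}=c_0^2aa^\#$, every function $B\Phi_{ij}/\Phi_{11}$ belongs to $H^\infty$. Moreover,
\[
  \phi\psi=\frac{\Phi_{22}}{L^2\Phi_{11}}-\frac{\det\Phi}{L^2\Phi_{11}^2}.
\]
The first term is at most $1-L^{-2}$ and the second has modulus at most $\eps L^2\le L^{-2}$. Hence
$\Norm{\phi}_\infty\le1$ and $\Norm{\Gamma_{B\phi\psi}}\le\eps L^2$. The function $B\phi\psi$ has at most $n$ poles in
$\D$, so \eqref{eq:riesz} gives $\Norm{\Pi_-(B\phi\psi)}_\infty\le2nL^2\eps$.

Lemma~\ref{lem:split} now applies with $\eta=C_0n(2nL^2\eps)^{1/4}$, for which $Ln\eta\le Cn^4\eps^{1/4}\le1$. With $\phi_0$
the mean of $\phi$, put
\[
  \theta=\tilde\phi+\phi_0+\overline{\tilde\psi},\qquad\hat P=c_0\,a_1a_2^\#\begin{pmatrix}1\\L\theta\end{pmatrix}\in\Pol_n^2 .
\]
By \eqref{eq:sp1} and \eqref{eq:sp3}, a unimodular multiple of $\hat P(z)$ is within $CLn\eta\sqrt{\tr\Phi}$ of the vector
$W=\sqrt{\Phi_{11}}\,(1,L\phi)^T$. The only nonzero entry of $\Phi-WW^*$ is $\det\Phi/\Phi_{11}$, which has modulus at most
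$\eps L^2\tr\Phi$. In particular $|W|^2\le2\tr\Phi$, and we get
$|\Phi-\hat P\hat P^*|\le C(Ln\eta+\eps L^2)\tr\Phi$.
\end{proof}

\begin{remark}
  Suppose $w>0$ and the Hermitian data satisfy $|\Phi-PP^*|\le\eps w^2$ on $\T$ with $0<\eps\le1/8$. Then the hypothesis holds
  with $2\eps$. The construction uses only $\Phi$ and $\eps$, and it is efficient in the sense of the previous remark. It
  returns signals with $|\hat P\hat P^*-PP^*|\le Cn^4\eps^{1/4}w^2$, whatever the zeros of $p$ and $q$ are.
\end{remark}

\section{Dimension-Free Stability of the SDP}\label{sec:sdp}

We now turn to coprime signals and to the error in the signal itself. Given $\Phi=\Alin(\vx\vx^*)+\Xi$, the denoised
SDP of \cite{WH17} is
\begin{align}
  \min_{\vX\succeq0}\Norm{\Alin(\vX)-\Phi}_2 .\label{eq:sdp}
\end{align}
We normalize $\Norm{P}_\infty=1$ and replace the zero separation by
\begin{align}
  \delta=\min_{|z|\le1}\min\{|P(z)|,|P^\#(z)|\}\le\beta,\qquad\gamma=\frac{\beta\,\delta^2}{\log(2/\delta)} .\label{eq:delta}
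\end{align}
A pair $Q$ lies in $\Gk_1$ if and only if $Q$ or $Q^\#$ vanishes somewhere in $\overline\D$. The maximum principle gives
$d_1\ge\delta$, and subtracting a constant from $P$ or $P^\#$ gives equality. So $\delta$ is the distance to a common zero.

We use the corona theorem \cite{Car62} with the bound of Uchiyama; see \cite{Tre02,TW05}. \emph{If $F\in H^\infty(\D;\C^2)$
satisfies $0<\delta\le|F|\le1$ in $\D$, then there is $A\in H^\infty(\D;\C^2)$ with $A^TF=1$ and
$\Norm{A}_\infty\le K:=C\delta^{-2}\log(2/\delta)$.}

\begin{lemi}\label{lem:corona}
  Let $\Norm{P}_\infty=1$ and $\delta>0$. There is a linear functional $\ell$ on $\Pol_n^2$ with $\ell(P)=1$ and $\ell=0$
  on $\Pol_{n-1}^2$ such that, for $r\in\{2,4\}$ and every finite family $Y_j\in\Pol_n^2$,
  \[
    \Big\|\Big(\sum_j|Y_j-\ell(Y_j)P|^2\Big)^{1/2}\Big\|_r\le\frac C\gamma\,\Big\|\Big(\sum_j|P\wedge Y_j|^2\Big)^{1/2}\Big\|_r .
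  \]
\end{lemi}

\begin{proof}
Choose $A$ and $A'$ by the corona theorem for $P$ and $P^\#$. On $\T$ put $A_+=A$ and $A_-=\bar z^n\bar A'$. Then
$A_\pm^TP=1$ and $|A_\pm|\le K$. If $A_\pm=(A_{\pm,1},A_{\pm,2})^T$, then every $Y\in\Pol_n^2$ satisfies the identity
\begin{align}
  Y=f_\pm P+(P\wedge Y)\begin{pmatrix}-A_{\pm,2}\\A_{\pm,1}\end{pmatrix},\qquad f_\pm=A_\pm^TY .\label{eq:koszul}
\end{align}
Here $f_+\in H^2$, and $f_-$ is the complex conjugate of $A'^TY^\#\in H^2$. Let $\ell(Y)$ be the mean of $f_-$. Then
$\ell(P)=1$, and $\ell(Y)=0$ if $Y^\#(0)=0$. Subtracting the two identities \eqref{eq:koszul} gives
$|f_+-f_-|\le2K\beta^{-1}|P\wedge Y|$. Also $f_+-\ell(Y)=\Pi_+(f_+-f_-)$, so that
\[
  |Y-\ell(Y)P|\le|\Pi_+(f_+-f_-)|+K|P\wedge Y| .
\]
The claim follows since $\Pi_+$ is bounded on $L^r(\T;\ell^2)$, by the theorems of M.~Riesz and Marcinkiewicz--Zygmund.
\end{proof}

\begin{thm}[Stability of the SDP]\label{thm:sdp}
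  Let $\vx\in\C^{2n+2}$ be normalized by $\Norm{P}_\infty=1$.
  \begin{enumerate}
    \item If $\delta>0$, then $c\gamma\le\sigma_1\le\delta$, and every minimizer $\hat\vX$ of \eqref{eq:sdp} satisfies
    \[
      \tr\sqrt{(\hat\vX-\vx\vx^*)^2}\le C\gamma^{-3}\Norm{\Xi}_2 .
    \]
    \item If $|\vy\vy^*-\vx\vx^*|\le\kappa\Norm{\Alin(\vy\vy^*-\vx\vx^*)}_2$ for some $\kappa\ge0$ and all $\vy$, then
    \[
      \delta\ge\frac{|\vx|^2}{48(1+\kappa)^3}.
    \]
  \end{enumerate}
\end{thm}

\begin{proof}
1) The bounds on $\sigma_1$ follow from Lemma~\ref{lem:corona} on $\Pol_{n-1}^2$ and from $\sigma_1\le d_1$. Put
$\vH=\hat\vX-\vx\vx^*$ and $\omega=\Norm{\Alin(\vH)}_2\le2\Norm{\Xi}_2$. Write $\hat\vX=\sum_j\vy_j\vy_j^*$ and
$\vy_j=\ell_j\vx+\ve_j$ with $\ell_j=\ell(Y_j)$. Then
\[
  \vH=t\,\vx\vx^*+\vx\vy^*+\vy\vx^*+\vZ,\qquad t=\sum_j|\ell_j|^2-1,\quad\vy=\sum_j\bar\ell_j\ve_j,\quad\vZ=\sum_j\ve_j\ve_j^*,
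\]
and $\ell(Y)=0$. The row $P^\perp=(-q,p)$ annihilates $P$, so on $\T$
\[
  \sum_j|P\wedge Y_j|^2=P^\perp\Alin(\vH)(P^\perp)^*\le|\Alin(\vH)| .
\]
Lemma~\ref{lem:corona} with $r=4$ gives $\Norm{\tr\Alin(\vZ)}_2\le C\gamma^{-2}\omega$. Since $\Alin(\vZ)\succeq0$, both
$\Norm{\Alin(\vZ)}_2$ and $\tr\vZ$ obey the same bound. Next, $P^\perp\Alin(\vH-\vZ)=(P\wedge Y)P^*$, and hence
$|P\wedge Y|\le|\Alin(\vH-\vZ)|$. Lemma~\ref{lem:corona} with $r=2$ gives $|\vy|\le C\gamma^{-3}\omega$. Finally, $\tr\vH$
is the mean of $\tr\Alin(\vH)$, so
\[
  |t||\vx|^2\le\sqrt2\,\omega+2|\vx||\vy|+\tr\vZ .
\]
As $|\vx|\le1$, each of the four terms of $\vH$ has trace norm at most $C\gamma^{-3}\omega$.

2) We first show that
\begin{align}
  |\vx|\le(2\kappa+4)\beta .\label{eq:conv1}
\end{align}
We may assume $|\vx|>4\beta$. Choose $\zeta\in\T$ with $|P(\zeta)|=\beta$, and let $\vx_0$ be the coefficient vector of
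$P_0=P-P(\zeta)\ne0$. For real $t$ the pair $Y=\big(\frac{z+\zeta}{z-\zeta}+it\big)P_0$ is a nonzero element of $\Pol_n^2$.
The multiplier is imaginary on $\T$. Hence $P_0Y^*+YP_0^*=0$, and we can choose $t$ such that $\vy\perp\vx_0$. Then
\[
  \Norm{\Alin(\vx\vy^*+\vy\vx^*)}_2\le2\beta|\vy|,\qquad
  |\vx\vy^*+\vy\vx^*|\ge(\sqrt2|\vx_0|-2\beta)|\vy|\ge(|\vx|-4\beta)|\vy| .
\]
Applying the hypothesis to $\vx+h\vy$ with real $h\to0$ proves \eqref{eq:conv1}.

Next we show that
\begin{align}
  \beta(\beta-\delta)\le3\kappa\delta .\label{eq:conv2}
\end{align}
We may assume $\delta<\beta$. The hypothesis is invariant under $P\mapsto P^\#$, so we may also assume $|P(\zeta)|=\delta$
for some $\zeta\in\D$. Put $\vartheta=\sqrt{1-|\zeta|^2}$ and
\[
  b=\frac{1-\bar\zeta z}{z-\zeta},\qquad E=\frac{\vartheta^2P(\zeta)}{z-\zeta},\qquad Y=bP-E\in\Pol_n^2 .
\]
On $\T$ we have $|b|=1$ and $|E|\le2$, and $\Norm{E}_2=\delta\vartheta$. Therefore
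$\Norm{YY^*-PP^*}_2\le4\delta\vartheta$. The $L^2$ distance of $b$ from the constants is $\vartheta$, so
$\dist(\vy,\C\vx)\ge(\beta-\delta)\vartheta$. Consequently
\[
  |\vy\vy^*-\vx\vx^*|\ge\sqrt2\,|\vx|\dist(\vy,\C\vx)\ge\sqrt2\,\beta(\beta-\delta)\vartheta ,
\]
which gives \eqref{eq:conv2}. Thus $\delta\ge\beta^2/(3\kappa+1)$, and \eqref{eq:conv1} completes the proof.
\end{proof}

\begin{remark}
  If all minimizers of \eqref{eq:sdp} have error at most $\kappa\Norm{\Xi}_2$ for all $\Xi$, then the hypothesis of part 2
  holds, as one sees by taking $\Phi=\Alin(\vy\vy^*)$. Consider any family of normalized signals, of arbitrary lengths,
  with bounded peak-to-average ratio $\Norm{P}_\infty/\Norm{P}_2$. Since $\beta\ge\delta$, the SDP is uniformly stable on
  this family if and only if $\delta$ is bounded away from zero. The values $P(0)$ and $P^\#(0)$ in \eqref{eq:delta}
  explain the role of the first and last coefficients in \cite{WH17}. For example, after normalization all pairs
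  $p=1+u$, $q=z^n+v$ with $u,v\in\Pol_n$ and $\Norm{u}_\infty,\Norm{v}_\infty\le1/2$ share one stability constant.
\end{remark}

\section{Conclusion}

Small singular values of the Sylvester matrix of a normalized pair always come from a nearby common factor of the
corresponding degree. The loss is a cube root and a factor which is polynomial in the length and the dynamic range. The
factor can be constructed without a gap in the singular values, and the same construction fits signals to nearly
consistent correlation data. For coprime signals of bounded peak-to-average ratio, the distance to a common zero decides
whether the SDP is stable independently of the length. We have not determined the best exponent in
Theorem~\ref{thm:gcd}, which lies between $1/3$ and $1/2$. We also made no attempt to optimize the power of $n$, and an
analysis of the construction in finite precision remains to be done.

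\begin{thebibliography}{99}
\bibitem{XLTK95} G.~Xu, H.~Liu, L.~Tong, and T.~Kailath, ``A least-squares approach to blind channel identification,''
  \emph{IEEE Trans. Signal Process.}, vol.~43, 1995.
\bibitem{RDN13} O.~Raz, N.~Dudovich, and B.~Nadler, ``Vectorial phase retrieval of 1-D signals,'' \emph{IEEE Trans. Signal
  Process.}, vol.~61, 2013.
\bibitem{UFCB24} K.~Usevich, J.~Flamant, M.~Clausel, and D.~Brie, ``On factorization of rank-one auto-correlation matrix
  polynomials,'' \emph{Linear Algebra Appl.}, 2024.
\bibitem{JH19} K.~Jaganathan and B.~Hassibi, ``Reconstruction of signals from their autocorrelation and cross-correlation
  vectors, with applications to phase retrieval and blind channel estimation,'' \emph{IEEE Trans. Signal Process.},
  vol.~67, 2019.
\bibitem{WJPH17} P.~Walk, P.~Jung, G.~E. Pfander, and B.~Hassibi, ``Blind deconvolution with additional autocorrelations
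  via convex programs,'' arXiv preprint, 2017.
\bibitem{WH17} P.~Walk and B.~Hassibi, ``Stable blind deconvolution over the reals from additional autocorrelations,''
  arXiv:1710.07879, 2017.
\bibitem{CGTW95} R.~M. Corless, P.~M. Gianni, B.~M. Trager, and S.~M. Watt, ``The singular value decomposition for
  polynomial systems,'' in \emph{Proc. ISSAC}, 1995.
\bibitem{EGL97} I.~Z. Emiris, A.~Galligo, and H.~Lombardi, ``Certified approximate univariate GCDs,'' \emph{J. Pure Appl.
  Algebra}, vol.~117--118, 1997.
\bibitem{KL98} N.~K. Karmarkar and Y.~N. Lakshman, ``On approximate GCDs of univariate polynomials,'' \emph{J. Symbolic
  Comput.}, vol.~26, 1998.
\bibitem{Sch85} A.~Sch\"onhage, ``Quasi-GCD computations,'' \emph{J. Complexity}, vol.~1, 1985.
\bibitem{Pan01} V.~Y. Pan, ``Computation of approximate polynomial GCDs and an extension,'' \emph{Inform. and Comput.},
  vol.~167, 2001.
\bibitem{BL98} B.~Beckermann and G.~Labahn, ``When are two numerical polynomials relatively prime?'' \emph{J. Symbolic
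  Comput.}, vol.~26, 1998.
\bibitem{FHRT22} E.~Fricain, A.~Hartmann, W.~T. Ross, and D.~Timotin, ``Sharp estimates of the solutions to B\'ezout's
  polynomial equation and a corona theorem,'' arXiv:2205.00740, 2022.
\bibitem{FHRT23} E.~Fricain, A.~Hartmann, W.~T. Ross, and D.~Timotin, ``An analytic approach to estimating the solutions
  of B\'ezout's polynomial identity,'' arXiv:2310.12734, 2023.
\bibitem{AAK71} V.~M. Adamjan, D.~Z. Arov, and M.~G. Krein, ``Analytic properties of Schmidt pairs for a Hankel operator
  and the generalized Schur--Takagi problem,'' \emph{Math. USSR Sb.}, vol.~15, 1971.
\bibitem{Car62} L.~Carleson, ``Interpolations by bounded analytic functions and the corona problem,'' \emph{Ann. of
  Math.}, vol.~76, 1962.
\bibitem{Hof67} K.~Hoffman, ``Bounded analytic functions and Gleason parts,'' \emph{Ann. of Math.}, vol.~86, 1967.
\bibitem{BKMS21} J.~Banks, A.~Kulkarni, S.~Mukherjee, and N.~Srivastava, ``Gaussian regularization of the pseudospectrum
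  and Davies' conjecture,'' \emph{Comm. Pure Appl. Math.}, vol.~74, 2021.
\bibitem{BKST98} M.~A. Bastos, Yu.~I. Karlovich, A.~F. dos Santos, and P.~M. Tishin, ``The corona theorem and the
  existence of canonical factorization of triangular AP-matrix functions,'' \emph{J. Math. Anal. Appl.}, vol.~223, 1998.
\bibitem{HSR26} ``Theory and applications of Hardy-space resultants,'' arXiv:2612.41445.
\bibitem{DH14} L.~Demanet and P.~Hand, ``Stable optimizationless recovery from phaseless linear measurements,'' \emph{J.
  Fourier Anal. Appl.}, vol.~20, 2014.
\bibitem{Glo84} K.~Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their
  $L^\infty$-error bounds,'' \emph{Internat. J. Control}, vol.~39, 1984.
\bibitem{Tre02} T.~T. Trent, ``A new estimate for the vector valued corona problem,'' \emph{J. Funct. Anal.}, vol.~189,
  2002.
\bibitem{TW05} S.~Treil and B.~D. Wick, ``The matrix-valued $H^p$ corona problem in the disk and polydisk,'' \emph{J.
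  Funct. Anal.}, vol.~226, 2005.
\bibitem{Pel03} V.~V. Peller, \emph{Hankel Operators and Their Applications}. Springer, 2003.
\end{thebibliography}

\appendices

\section{Hankel Operators}\label{app:hankel}

Let $F$ be rational without poles on $\T$ and with at most $j$ poles in $\D$, counted with multiplicity. By Kronecker's
theorem $\Gamma_F$ has rank at most $j$. Every negative Fourier coefficient of $F$ occurs once on the diagonal or the
first superdiagonal of the matrix of $\Gamma_F$. The absolute sum along each of these two diagonals is at most the trace
norm. This gives the well-known bound (compare \cite{Glo84})
\begin{align}
  \Norm{\Pi_-F}_\infty\le2j\Norm{\Gamma_F}\le2j\Norm{F}_\infty .\label{eq:riesz}
\end{align}
The theorem of Adamjan, Arov and Krein \cite{AAK71}, \cite[Ch.~4]{Pel03} is used in the following form. \emph{If
$\Gamma_F$ has at most $d$ singular values larger than $\eps$, then there is a Blaschke product $V$ of degree at most $d$
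with $\Norm{\Gamma_{VF}}\le\eps$.}

\section{Choice of the Pivot}\label{app:rot}

\begin{lemi}\label{lem:rot}
  Let $\Phi$ be a Hermitian $2\times2$ trigonometric polynomial of degree at most $n$ with $\tr\Phi>0$ and
  $|\det\Phi|\le\eps(\tr\Phi)^2$ on $\T$, where $\eps\le(50n)^{-2}$. Then a uniformly random $U\in SU(2)$ satisfies
  $(U\Phi U^*)_{11}\ge\tr\Phi/(20n)^2$ on all of $\T$ with probability at least $1/6$.
\end{lemi}

\begin{proof}
With the Pauli matrices $\boldsymbol\sigma$ write $\Phi=\frac12\tr\Phi\,(\mathbf I+\vv\cdot\boldsymbol\sigma)$, where
$\vv\colon\T\to\mathbb R^3$. The determinant bound gives $|1-|\vv||\le4\eps$. Put $\hat\vv=\vv/|\vv|$. For almost every unit
vector $\ve$, the function $\tr\Phi\,(\ve\cdot\vv)$ is a nonzero real trigonometric polynomial of degree at most $n$. So the
curve $\hat\vv$ meets almost every great circle at most $2n$ times. By Crofton's formula its length is at most $2\pi n$.

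Let $r=1/(8n)$. The points of the sphere within Euclidean distance $r$ of the curve are covered by at most $2\pi n/r+1$
caps of Euclidean radius $2r$, each of relative area $r^2$. These cover a fraction of at most $\pi/4+1/64<5/6$ of the
sphere. Now $(U\Phi U^*)_{11}=\frac12\tr\Phi\,(1-\ve\cdot\vv)$ for a uniformly distributed unit vector $\ve=\ve(U)$. If
$|\ve-\hat\vv|\ge r$ on $\T$, then
\[
  \tfrac12(1-\ve\cdot\vv)\ge\tfrac14|\ve-\hat\vv|^2-2\eps\ge\frac1{256n^2}-\frac2{2500n^2}\ge\frac1{400n^2}.\qedhere
\]
\end{proof}

\section{Two Examples}\label{app:examples}

\subsection{The Exponent}

Take $P=(z^n,(z-t)^n)^T$ with $0<t<1$. Then $d_1=\delta\ge(t/2)^n$, since one of $|z|$ and $|z-t|$ is at least $t/2$ and
$|P^\#|\ge1$. Expanding $t^{2n-1}=(z+(t-z))^{2n-1}$ gives $t^{2n-1}=P\wedge Y$ with $Y\in\Pol_{n-1}^2$. The leading coefficient
of $y_2$ is
\[
  \sum_{i<n}(-1)^i\binom{2n-1}{i}=(-1)^{n-1}\binom{2n-2}{n-1},
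\]
so $\Norm{Y}_2\ge1$ and $\sigma_1\le t^{2n-1}$. As $t\to0$, the joint spectrum tends uniformly to $\sqrt2$. An exponent in
Theorem~\ref{thm:gcd} or Corollary~\ref{cor:gcd} can therefore not exceed $n/(2n-1)$, however the constant depends on $n$.

\subsection{The Dynamic Range}

Let $n$ be even and $P=2^{-n}((1+z)^n,(1-z)^n)^T$, so that $\Norm{P}_\infty=1$. The values $P(1)$ and $P(-1)$ are
orthonormal, while a pair in $\Gk_n$ takes its values in a single complex line. Hence $d_n\ge1/\sqrt2$.

For $y\in\Pol_{n-1}$ and $|t|\le1/10$, replace $y(e^{it})$ by its Taylor polynomial in $t$ of degree less than $n/2$. By
Bernstein's inequality the error is at most
\[
  \Norm{y}_\infty\frac{(n/10)^{n/2}}{(n/2)!}\le\sqrt n\,(e/5)^{n/2}\Norm{y}_2 .
\]
Off this arc $|p|\le\cos^n(1/20)$. So the map $y\mapsto py$ into $L^2(\T)$ is within $Ce^{-cn}$ of an operator of rank at most
$n/2$. The same holds for $q$, and therefore $\sigma_n\le Ce^{-cn}$. A bound $d_k\le K_n\sigma_k^\alpha$ with fixed
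$\alpha>0$ for all normalized pairs thus requires $K_n$ to grow exponentially.

\end{document}
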